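# Asymptotically Exact Almost-Sure Identifiability Limits for Blind Beamforming with Arbitrary Analytic Channel Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noise-free blind beamforming from $N$ snapshots of dimension $n$ is considered for an arbitrary real-analytic channel model with a free complex gain. When all sources follow the same model, the largest number of almost surely identifiable sources is determined, to within a factor $1-6\sqrt{\ln(2n)/N}$, by counting unknowns and equations in every subspace. A closed form follows when the channel has $o(n)$ parameters and $N/\ln n\to\infty$. For independent uniform symbols from a known finite alphabet and $N/\ln n\to\infty$, a blind receiver separates, with high probability, asymptotically as many sources as a receiver that knows all the symbols. In specular multipath, the total number of rays can then grow as the product of the numbers of antennas, samples per symbol, and snapshots. The main tool is a comparison between block Khatri–Rao products and random erasures.**

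***Index Terms*—Array signal processing, blind source separation, identifiability, Khatri–Rao product, multipath channels, secant varieties.**

## I. Introduction

A blind beamformer observes $\mathbf X=\mathbf H\mathbf S$ and must recover both factors, knowing only the model that generates the columns of $\mathbf H$. The basic design question is how many sources can be separated from $N$ snapshots.

Sidiropoulos and Liu [1] studied this question for the small delay spread model of van der Veen [2]. Rays from one source carry the same symbols, so Kruskal's theorem [3] does not apply directly. By combining smoothing with a bound on the Kruskal rank of a Khatri–Rao product, they proved that $r$ rays with distinct angles and delays are identifiable if $2r<M+P$. Here $M$ is the size of a uniform linear array and $P$ is the oversampling factor. This condition is additive and does not improve with $N$, although the data contain $MPN$ numbers.

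Later results approach the count of equations and unknowns, under one of three restrictions:

i) The channel has a particular algebraic form, such as Vandermonde [4], [5] or low rank [7].

ii) The channel model is general, but $\mathbf S$ has full row rank, so there are at most $N$ sources [6]. The finite-alphabet results of [11], [12] also concern this range.

iii) The channel model is a complex variety invariant under an irreducible group action. The problem is then one of secant varieties [8]. For a model with $d$ parameters in $\mathbb C^n$, the theorems of Taveira Blomenhofer and Casarotti [9] and Massarenti and Mella [10] give about $Nn/D-D$ sources, where $D=d+N-1$. This bound is void when $D^2\ge Nn$.

A general answer has to cover more sources than snapshots, arrays without symmetry, and real parameters such as angles and delays. It also cannot be the plain parameter count. For example, if every channel has a free component along one fixed direction, then no more than $N$ sources are identifiable, however large $n$ is.

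We show that, asymptotically, the only obstruction is a subspace that holds more unknowns than equations. Our contributions are the following:

- A sharp bound on the nullity of a block Khatri–Rao product of an arbitrary symbol matrix with independent random subspaces (Lemma 1), and a version for unknown symbols (Lemma 2).
- The number of identifiable sources for every analytic channel model shared by the sources, up to a factor $1-6\sqrt{\ln(2n)/N}$ (Theorem 2). Explicit bounds follow, which match asymptotically if $d=o(n)$ and $\ln n=o(N)$ (Theorem 3).
- The corresponding limit for random finite-alphabet symbols, which asymptotically equals the limit for known symbols when $\ln n=o(N)$ (Theorem 4).
- For the model of [1] with $\rho$ sources and any nondegenerate analytic array and pulse, the asymptotic threshold $2r\approx N(MP-\rho)$, subject to $M,P\ge4$ and a bound on the rays per source (Corollary 1).

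Unlike those of [1], our guarantees hold almost surely rather than deterministically, and they need at least of order $\ln n$ snapshots. We do not give an algorithm.

Several ideas are borrowed. The subspace inequalities have the form of the Brascamp–Lieb finiteness condition [13], and we use the Harder–Narasimhan argument for a largest maximizer [16]. Coordinatewise comparison with erasures is familiar from strong data-processing inequalities [14]. The auxiliary sources in the proof of Lemma 2 resemble the pinning method [15]. Lemma 5 contains a real form of the trisecant lemma [17], and Lemma 7 adapts an argument of Odlyzko [18].

### A. Organization

Section II gives the data model. Section III collects necessary conditions and background. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

### B. Notation

Throughout, $V=\mathbb C^n$ with $n\ge2$, and

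$$\ell:=\ln(2n),\qquad \varepsilon:=\sqrt{\ell/N}.$$

We use both real and complex subspaces. **The symbol $\dim$ always means half the real dimension**, so it is the usual dimension for complex subspaces. Nullities are measured in the same way. Spans of vectors are complex, and $\mathbb CT$ is the complex span of a real subspace $T$.

A matrix that is analytic on a connected open set attains its maximal rank outside a closed null set. Dimensions expressible through such ranks therefore have a *generic* value. Random channel parameters are always independent and have densities.

## II. Data Model for Blind Beamforming

Source $i$ has a channel vector $h_i\in V$ and a symbol vector $s_i\in\mathbb C^N$, which is row $i$ of $\mathbf S$. We write the data as

$$\mathbf X=\sum_{i=1}^{\rho}s_i\otimes h_i\in\mathbb C^N\otimes V. \tag{1}$$

*Definition 1:* A *channel model* is a map $h(\omega)=c\,h_0(\omega_0)$, where $\omega=(c,\omega_0)\in\mathbb C\times\Omega_0$. The set $\Omega_0$ is connected and open in a Euclidean space, and $h_0:\Omega_0\to V$ is real-analytic with values that span $V$.

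Each source has a known channel model and its own unknown parameter $\omega_i$. In the setting of [1], [2], $n=MP$ and

$$h_i=\sum_{j=1}^{r_i}\beta_{ij}\,\mathbf g(\tau_{ij})\otimes\mathbf a(\theta_{ij}),\qquad r=\sum_i r_i, \tag{2}$$

with complex gains and real angles and delays. We allow any $\mathbf a$ and $\mathbf g$ that are analytic on open intervals and whose values span $\mathbb C^M$ and $\mathbb C^P$. Vandermonde vectors are one example.

*Definition 2:* The sources are *identifiable* if, for almost all channel parameters and symbols, every other choice of parameters and symbols that gives the same $\mathbf X$ has the same terms $s_i\otimes h_i$, up to order.

Thus each signal and each channel vector is determined up to scale. Extracting angles and delays from $h_i$ is a separate single-source problem.

## III. Background on Tangent Spaces and Counting Conditions

Let $T(\omega)$ be the image of the real derivative of $h$ at $\omega$. It contains $\mathbb Ch(\omega)$. Its generic dimension is denoted by $d$, and $d>1$ because $n\ge2$. We write $T_i$ and $d_i$ for source $i$, and $H_m=\operatorname{span}(h_1,\dots,h_m)$.

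The derivative of the $i$th term in (1) has image

$$W_i=s_i\otimes T_i+\mathbb C^N\otimes h_i,$$

of generic dimension $d_i+N-1$. Call the system *regular* if $\dim\sum_iW_i=\sum_i(d_i+N-1)$ at one point, and hence generically. Equivalently, the $h_i$ are generically independent and the map

$$\bigoplus_i T_i/\mathbb Ch_i\longrightarrow\mathbb C^N\otimes(V/H_\rho),\qquad (t_i)\mapsto\sum_i s_i\otimes t_i, \tag{3}$$

is generically injective.

Identifiability implies regularity. Otherwise, by the constant rank theorem, the terms vary continuously along a generic fiber of (1). In the same way, if nonzero symbol vectors are known, identifiability requires the spaces $s_i\otimes T_i$ to be generically independent.

Let $U\supseteq H_\rho$ be a complex subspace. Then $s_i\otimes(T_i\cap U)+\mathbb C^N\otimes h_i$ lies in both $W_i$ and $\mathbb C^N\otimes U$. Regularity therefore implies that, for almost all channels,

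$$\sum_{i=1}^{\rho}\big(\dim(T_i\cap U)-1\big)\le N(\dim U-\rho)\quad\text{for every complex }U\supseteq H_\rho. \tag{4}$$

The case $U=V$ is the usual parameter count. The symbols do not appear in (4).

*Definition 3:* For a fixed real subspace $U$, let $\delta(U)$ be the generic value of $\dim(T(\omega)\cap U)$. Put

$$\kappa:=\min\{\dim U/\delta(U):U\text{ complex},\ \delta(U)>0\}.$$

A complex subspace $H$ has *load at most $\sigma$* for the model if

$$\delta(U)\le\sigma(\dim U-\dim H)\quad\text{for every complex }U\supseteq H. \tag{5}$$

We have $1\le\kappa\le n/d$, and the zero subspace has load at most $1/\kappa$. If (5) holds for some $\sigma$, then $\delta(H)=0$, so it also holds for $\min(\sigma,1)$. Moreover, $\dim(T(\omega)\cap U)\ge\delta(U)$ whenever $\dim T(\omega)=d$.

For a common model, independence of the spaces $s_i\otimes(T_i\cap U)$ in $\mathbb C^N\otimes U$ gives the necessary condition

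$$\rho\le\kappa N. \tag{6}$$

This applies even when the symbols are known.

For (2) we will use the following special case of [19, Th. 2.1].

*Theorem 1 ([19]):* Let $M,P\ge4$ and $x(\theta,\tau)=(\tau^p\theta^q)_{0\le p<P,\,0\le q<M}$. If $3k\le MP$, then the vectors $x,\partial_\theta x,\partial_\tau x$ at $k$ generic points are linearly independent. ■

## IV. Main Results

The first lemma says that a random subspace occupying at most a fraction $\sigma$ of every subspace interferes no more than a source that occupies all of $V$ with probability $\sigma$ and is otherwise silent. For a set $A$ of sources, let $\nu(A)=|A|-\operatorname{rank}(s_i:i\in A)$.

*Lemma 1 (Khatri–Rao Products and Erasures):* Let $T_1,\dots,T_\rho$ be independent random real subspaces of $V$. Suppose that $\mathbb E\dim(T_i\cap U)\le\sigma_i\dim U$ for every real subspace $U$, where $\sigma_i\in[0,1]$. For any fixed $s_1,\dots,s_\rho$, the nullity $D$ of the map $(t_i)\mapsto\sum_i s_i\otimes t_i$ on $\bigoplus_iT_i$ satisfies

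$$\mathbb E D\le n\,\mathbb E\,\nu(A),$$

where $A$ contains each $i$ independently with probability $\sigma_i$. ■

*Remark 1:* Equality holds if each $T_i$ is spanned by coordinate vectors chosen independently with probability $\sigma_i$. If $[s_1\cdots s_\rho]$ has Kruskal rank $k$, then $\nu(A)=0$ unless $|A|>k$. By (9) below, $D=0$ with positive probability as soon as

$$\sqrt{k+1}>\sqrt{\textstyle\sum_i\sigma_i}+\sqrt{\ln(2n\rho)}.$$

For $\sigma_i=d_i/n$ and large $k$, this allows $\sum_i d_i\approx kn$. It is a multiplicative counterpart of [1, Lemma 1].

Lemma 1 does not apply to (3), because $H_\rho$ depends on the same parameters as the $T_i$. The next lemma handles this dependence. For a common model, one takes $v_i=h_i$.

*Lemma 2 (Unknown Symbols):* Let the $\rho$ sources follow arbitrary channel models. Let $v_i$ be a function of $\omega_i$ with $\mathbb Cv_i\subseteq T_i$. Suppose that the $v_i$ have a common distribution that gives probability zero to each proper complex subspace.

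Let $m_0\le n$ be real and $\sigma_i\in[0,1]$. Suppose that, for every $m\le m_0$, the span of $m$ independent vectors from this distribution almost surely has load at most $\sigma_i$ for the model of source $i$. Assume that

$$\rho\le(1-4\varepsilon)m_0,\qquad\sum_i\sigma_i\le(1-4\varepsilon)N. \tag{7}$$

If $s_1,\dots,s_\rho\in\mathbb C^{N-1}$ have Kruskal rank $\min(\rho,N-1)$, then the map (3), formed with these $s_i$ and with $v_i$ in place of $h_i$, is injective with positive probability. ■

We can now state the main result.

*Theorem 2:* Let all sources follow one arbitrary channel model. Let $\bar\rho$ be the largest number of sources for which (4) holds for almost all channels. Then more than $\bar\rho$ sources are not identifiable from $N$ snapshots, whereas $\rho$ sources are identifiable whenever

$$\rho\le\Big(1-6\sqrt{\ln(2n)/N}\Big)\bar\rho.\qquad ■$$

The loss factor does not depend on the model or on its number of parameters. The next theorem bounds the limit in terms of a single source.

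*Theorem 3:* For a common channel model, $\rho$ sources are identifiable from $N$ snapshots if

$$\rho\le(1-4\varepsilon)\min\Big\{\kappa N,\ \frac{N(n-2d)}{N+d}\Big\},$$

and only if

$$\rho\le\min\Big\{\kappa N,\ \frac{Nn}{N+d-1}\Big\}.$$

In particular, if $d=o(n)$ and $\ln n=o(N)$, the largest identifiable number is $(1+o(1))\min\{\kappa N,\,Nn/(N+d)\}$. ■

*Remark 2:* If $\delta$ is invariant under a group of complex linear maps acting irreducibly on $V$, then $\kappa=n/d$ (Lemma 3). An example is an uncalibrated receiver, where $h_i$ is any $M\times P$ matrix of rank at most $L$ and $d=L(M+P-L)$. For such models, Theorem 3 also covers the range $(d+N-1)^2\ge Nn$, where [9] gives no bound.

*Remark 3:* A holomorphic chart of an irreducible nondegenerate variety $Y\subseteq\mathbb P^{n-1}$ defines a channel model. By Terracini's lemma, regularity says that the $\rho$th secant variety of $\mathbb P^{N-1}\times Y$ has dimension $\rho(d+N-1)-1$. Theorem 2 determines this range of $\rho$, up to the same factor, for every $Y$.

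When the alphabet is known, the term $Nn/(N+d)$ disappears, and the number of sources can exceed $n$.

*Theorem 4:* Fix a finite set $\mathcal A\subset\mathbb C\setminus\{0\}$ with at least two elements, and fix $\gamma\in(0,1)$. There are $C,c>0$, depending only on $\mathcal A$ and $\gamma$, with the following property. Let the sources follow arbitrary, possibly different, channel models, with

$$N\ge C\ln(2n),\qquad\sum_i1/\kappa_i\le(1-\gamma)N.$$

Draw the symbols independently and uniformly from $\mathcal A$. Then, with probability at least $1-e^{-cN}$, for almost all channels the terms of (1) are unique up to order among all solutions with symbols in $\mathcal A$. ■

For a common model, Theorem 4 gives $(1-\gamma)\kappa N$ sources. By (6), no choice of known training symbols gives more than $\kappa N$.

*Corollary 1:* Consider (2) with $M,P\ge4$.

a) The sources are identifiable if $3\max_ir_i+\rho\le(1-4\varepsilon)(MP-2)$ and

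$$2r+N\rho\le(1-4\varepsilon)N(MP-2). \tag{8}$$

Conversely, if $2\max_ir_i<MP$, identifiability requires $2r+(N-1)\rho\le NMP$.

b) The conclusion of Theorem 4 holds if $N\ge C\ln(2MP)$ and $2r\le(1-\gamma)N(MP-2)$. ■

The threshold is thus the same for all the arrays and pulses allowed in (2). The total number of rays can far exceed $MP$. This is possible because the rays of a source share their symbols, which is the collinearity that blocks Kruskal's theorem.

*Remark 4:* A logarithmic number of snapshots is needed in Theorems 3 and 4. Fix a large integer $K$. Let $V$ be the space of forms of degree $N+1$ in $K(N+1)$ variables, and let the channels be the forms with a linear factor. Then $d\le2n/K$, so $\kappa\ge K/2$ by Remark 2. Also, $\ln n\le(N+1)\ln(e(K+1))$. With $N+1$ sources, the product of their linear factors lies in every $T_i$, and the $s_i$ are dependent. Hence the spaces $s_i\otimes T_i$ are dependent, and at most $N$ sources are identifiable.

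## V. Conclusions

When the number of snapshots is large compared with $\ln n$, almost-sure identifiability for a common analytic channel model is governed by the counting condition (4). Under the same assumption, a known finite alphabet is asymptotically as good as complete training. Both results rest on replacing the tangent spaces of the sources by erasures.

We do not know whether the relative loss $\sqrt{\ln n/N}$ is optimal, or whether these limits can be reached stably in noise by an efficient algorithm.

## Appendix

We use the following form of the Chernoff bound. If $A$ has independent inclusions and $\mathbb E|A|\le\Lambda\le k$, then

$$\Pr(|A|\ge k)\le e^{k-\Lambda-k\ln(k/\Lambda)}\le e^{-(\sqrt k-\sqrt\Lambda)^2}. \tag{9}$$

The second step uses $\ln x\ge2(1-x^{-1/2})$.

**Proof of Lemma 1:** Consider the nullity for arbitrary subspaces $E_1,\dots,E_\rho$. Projecting the kernel to its $k$th component shows that this nullity equals the nullity with $E_k=0$, plus $\dim(E_k\cap U)$, where

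$$U=\Big\{v:\ s_k\otimes v\in\sum_{i\ne k}s_i\otimes E_i\Big\}.$$

The space $U$ does not involve $E_k$. So the expected nullity cannot decrease if $T_k$ is replaced by an independent subspace that is $V$ with probability $\sigma_k$ and zero otherwise. After all $\rho$ replacements, the nullity is $n\nu(A)$. ■

**Proof of Lemma 2:** We need the following lemma.

*Lemma 3:* Fix a channel model, $\sigma\ge0$, and a complex subspace $H$. Among real subspaces $U\supseteq H$, the function $f(U)=\delta(U)-\sigma\dim U$ has a largest maximizer $U_\sigma(H)$, and the following hold.

a) $U_\sigma(H)$ is complex. Hence (5) implies the same inequality for all real $U\supseteq H$.

b) If $H\subseteq H'$, then $U_\sigma(H)\subseteq U_\sigma(H')$.

c) For $k\le n$, the numbers $\dim U_\sigma(H_k)$ and $\delta(U_\sigma(H_k))$ are almost surely constant.

d) Under the assumption of Remark 2, $\kappa=n/d$.

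*Proof:* Since $T\cap(U+U')\supseteq(T\cap U)+(T\cap U')$,

$$f(U+U')+f(U\cap U')\ge f(U)+f(U'). \tag{10}$$

The function $f$ takes finitely many values, and (10) shows that a sum of maximizers is a maximizer. So there is a largest one.

The free gain gives $\delta(\lambda U)=\delta(U)$ for complex $\lambda\ne0$. The largest maximizer is therefore invariant under scalars, which proves a). Applying (10) to $U_\sigma(H)$ and $U_\sigma(H')$ shows that their sum is a maximizer over $H'$, which proves b). For d), the invariant subspace $U_{d/n}(0)$ is $0$ or $V$, so the maximum of $f$ is zero.

For c), extend $\delta$ and $f$ to complex subspaces of $V\otimes_{\mathbb R}\mathbb C$ by using the complexified tangent spaces. Normalize dimensions so that complexification preserves them. The largest maximizer there is invariant under conjugation, so it is the complexification of $U_\sigma(H)$.

On subspaces of a given dimension $w$, the condition $\delta\ge a$ is an upper bound on a rank for every $\omega$, and so is Zariski closed. Grassmannians are complete, so being contained in such a subspace is a Zariski closed condition on the complexification of $H$. For $H=H_k$, this condition holds with probability zero or one, by analyticity. Thus the set of attainable pairs $(w,a)$ is almost surely constant, and c) follows. ■

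To prove Lemma 2, extend $v_1,\dots,v_\rho$ by independent vectors with the same distribution. In this proof, $H_m=\operatorname{span}(v_1,\dots,v_m)$. It has dimension $m$ almost surely for $m\le n$. Put

$$J=\lfloor m_0\rfloor-\rho,\qquad\eta=e^{-2\ell/(m_0-\rho)},\qquad p_i=1-\eta(1-\sigma_i).$$

Then $\eta^{J+1}\le1/(4n^2)$. Since $p_i\le\sigma_i+2\ell/(m_0-\rho)$, condition (7) gives

$$\sum_ip_i\le(1-4\varepsilon)N+\frac{\ell}{2\varepsilon}=\Big(1-\frac72\varepsilon\Big)N.$$

Let $A$ contain each $i\le\rho$ with probability $p_i$, independently of everything else. We have $\nu(A)=0$ unless $|A|\ge N$. By (9),

$$\mathbb E\,\nu(A)\le\rho\,e^{-(7/4)^2\ell}\le\rho/(8n^3). \tag{11}$$

For $0\le k\le\rho$ and $0\le j\le J$, let $D_{k,j}$ be the nullity of $(t_i)\mapsto\sum_i s_i\otimes t_i$, with values in $\mathbb C^{N-1}\otimes(V/H_{\rho+j})$ and with the following domains:

- For $i>k$, $t_i\in T_i/\mathbb Cv_i$.
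- For $i\le k$, $t_i\in V/H_{\rho+j}$ if $i\in A$, and $t_i=0$ otherwise.

The nullity to be bounded is $D_{0,0}$, and $D_{\rho,j}\le n\nu(A)$.

Fix $k\ge1$, and define

$$\mathcal W=\sum_{i<k,\ i\in A}s_i\otimes V+\sum_{i>k}s_i\otimes T_i,$$

$$U(H)=\{v:\ s_k\otimes v\in\mathcal W+\mathbb C^{N-1}\otimes H\},\qquad u(H)=\dim U(H)-\dim H.$$

Take $H=H_{\rho+j}$, and let $H'$ be the same span with $v_k$ omitted. As in the proof of Lemma 1,

$$D_{k-1,j}-D_{k,j}=\dim(T_k\cap U(H))-1-\mathbf 1_{k\in A}\,u(H).$$

Since $U(H')\subseteq U(H)$ and $\dim H=\dim H'+1$,

$$\dim(T_k\cap U(H))-1\le\dim(T_k\cap U(H'))+u(H)-u(H').$$

The pair $(\mathcal W,H')$ is independent of $\omega_k$. By the load assumption and Lemma 3a), the first term on the right has expectation at most $\sigma_k\mathbb E\,u(H')$.

Write $u_j=\mathbb E\,u(H_{\rho+j})$ for $j\ge0$, and $u_{-1}=0$. For $j\ge1$, exchanging $v_k$ and $v_{\rho+j}$ shows that $\mathbb E\,u(H')=u_{j-1}$. For $j=0$, we use $u(H')\ge0$. In both cases,

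$$\mathbb E(D_{k-1,j}-D_{k,j})\le(1-p_k)u_j-(1-\sigma_k)u_{j-1}=(1-\sigma_k)(\eta u_j-u_{j-1}).$$

Multiply by $\eta^j$ and sum over $j$. The right side telescopes to at most $n\eta^{J+1}$. Summing over $k$ and using (11), we get

$$\mathbb ED_{0,0}\le\sum_{j=0}^J\eta^j\,\mathbb ED_{0,j}\le(J+1)n\,\mathbb E\,\nu(A)+\rho n\eta^{J+1}\le\frac18+\frac14.$$

A nonzero nullity is at least $1/2$, so $D_{0,0}=0$ with positive probability. ■

**Proof of Theorem 2:** Two lemmas lead from regularity to identifiability.

*Lemma 4:* Let $F$ and $F'$ be analytic maps from connected open sets into the same Euclidean space. Suppose that $F$ has generic real rank $R$ and that $F'$ has rank at most $R$. Then, for almost every $p$, every $p'$ with $F'(p')=F(p)$ satisfies $\operatorname{im}dF'(p')=\operatorname{im}dF(p)$.

*Proof:* Near a generic point, $F$ is a submersion onto a manifold $\mathcal M$, which is a graph over an open subset of $\mathbb R^R$ under a linear projection $\pi$. It suffices to discard a null subset of $\mathcal M$.

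By Sard's theorem, the critical values of $\pi\circ F'$ form a null set. The regular points of $\pi\circ F'$ are covered by countably many open sets, each of which $F'$ maps submersively onto a graph over an open subset of $\mathbb R^R$. Finally, two smooth functions have the same derivative at almost every point where they agree. ■

*Lemma 5 (One More Snapshot):* Let $N\ge3$, and let the system be regular with $N-1$ snapshots. Suppose that one of the following holds generically:

a) $\dim\mathbb CT_i+\rho\le n$ for every $i$.

b) The model is common, $\rho<n$, and $T_1\cap H_{\rho+1}=\mathbb Ch_1$ when one more source is added.

Then the sources are identifiable from $N$ snapshots.

*Proof:* Write $H=H_\rho$, and use primes for a competing solution.

*Step 1: The span $H$ is determined.* Use the first $N-1$ snapshots. Let $G$ map the parameters and symbols to the list of terms, and let $F$ map them to the sum. By regularity, $F$ and $G$ have the same maximal rank. By Lemma 4, for almost every true point, $F$ has this rank on the whole fiber through it.

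That fiber is therefore a manifold on which $G$ is locally constant. No term vanishes on it, because the derivative of a vanishing term has image of dimension at most $\max(d_i,N-1)<d_i+N-2$. So only countably many spans $H'$ occur.

The last snapshot is an independent vector with a density on $H$. Almost surely it lies in none of these $H'$ other than $H$. Hence every competitor for all $N$ snapshots has $H'=H$.

*Step 2: A different basis forces an inclusion.* Injectivity of (3) gives $T_i\cap H=\mathbb Ch_i$, so the system is also regular with $\rho$ snapshots. For almost all channels, we can choose an auxiliary basis $s_1,\dots,s_\rho$ of $\mathbb C^\rho$ at which the conclusion of Lemma 4 holds.

Suppose that $h'_j=\sum_ic_{ij}h_i$ with $(c_{ij})$ invertible. Define a basis $(s'_j)$ by $s_i=\sum_jc_{ij}s'_j$. The two sums (1) agree, so $\sum_iW_i=\sum_jW'_j$. Comparing the coefficients of $s'_j$ in $s_i\otimes T_i$ gives

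$$c_{ij}T_i\subseteq T'_j+H.$$

Choose a permutation $\pi$ with all $c_{\pi(j)j}\ne0$. Comparing dimensions gives $d_{\pi(j)}\le d_j$ for all $j$, and hence equality. Thus $T'_j+H=c_{\pi(j)j}T_{\pi(j)}+H$.

If there are no other nonzero $c_{ij}$, the channels agree up to order and scale. The terms then agree as well, because the $h_i$ are independent. Otherwise, after relabeling,

$$\lambda T_2\subseteq Z:=T_1+H\quad\text{for some }\lambda\in\mathbb C\setminus\{0\}. \tag{12}$$

*Step 3: The inclusion has probability zero.* The $\lambda$ with $\lambda T_2\subseteq Z$ solve a real linear system with analytic coefficients. If (12) has positive probability, it therefore holds generically, and $\lambda$ can locally be chosen analytic.

Fix generic parameters for all sources except the second, and put $Z_0=T_1+\operatorname{span}(h_i:i\ne2)$. Modulo $\mathbb CZ_0$, every derivative of $h_2$ is a complex multiple of $h_2$. So the values of $h_2$ span at most a line in $V/\mathbb CZ_0$. Since they span $V$, generically $\mathbb CZ=V$. This contradicts a).

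Under b), we have $Z\cap\mathbb Ch_{\rho+1}=0$ generically, so $V/Z$ has real dimension at least two. Also $\lambda T_2+H=Z$, since the dimensions are equal.

On a small ball of parameters $\omega_2$, put $y=\lambda h_2$. Let $q$ and $p$ be the classes of $y$ and $\sqrt{-1}\,y$ in $V/Z_0$. They form a real basis of $Z/Z_0$. By (12),

$$dq=\alpha q+\beta p$$

for real one-forms $\alpha$ and $\beta$. Exterior differentiation gives $\beta\wedge dp=0$ modulo $Z$. Modulo $Z$, the image of $dp$ is $(\sqrt{-1}\,Z+Z)/Z=V/Z$, which has real dimension at least two. Hence $\beta=0$, and the line $\mathbb Rq$ is constant on the ball.

For $\omega_2$ and $\omega_{\rho+1}$ both in the ball, it follows that $y(\omega_{\rho+1})\in Z_0+\mathbb Ry(\omega_2)\subseteq Z$. This contradicts $Z\cap\mathbb Ch_{\rho+1}=0$. ■

We now prove Theorem 2. Necessity was shown in Section III. Let $1\le\rho\le(1-6\varepsilon)\bar\rho$, so that $\varepsilon<1/6$.

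Apply (4) to $\bar\rho$ sources with $U=H_{\bar\rho}$. This gives $\bar\rho\le n$ and $T_i\cap H_{\bar\rho}=\mathbb Ch_i$. So Lemma 5b) applies, and it suffices to prove regularity with $N-1$ snapshots. If $\rho\le N-1$, this follows from (3) with independent $s_i$. We may therefore assume $\bar\rho>N$. Put

$$m_0=(1-2\varepsilon)\bar\rho,\qquad\sigma=(1+\varepsilon)N/\bar\rho.$$

Then (7) holds with $\sigma_i=\min(\sigma,1)$. By Lemma 2, it remains to show that $H_m$ almost surely has load at most $\sigma$ for every $m\le m_0$. Suppose that this fails for some $m$.

For $B\subseteq\{1,\dots,\bar\rho\}$, let $U_B=U_\sigma(\operatorname{span}(h_i:i\in B))$. For $|B|=k$, let $a_k$ and $u_k$ be the almost sure values of $\delta(U_B)$ and $\dim U_B-k$, given by Lemma 3c). Adding one channel vector to $U_B$ shows that $a_k-\sigma u_k$ is nondecreasing in $k$. Hence

$$a_k>\sigma u_k\quad(m\le k\le\bar\rho). \tag{13}$$

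Let $K=\lfloor\bar\rho(1-1/N)\rfloor+1\le\bar\rho$, and let $m<k\le K$. Condition (4) with $U=V$ gives

$$\bar\rho\,d\le N(n-\bar\rho+\bar\rho/N)\le N(n-k+1).$$

By (13), it follows that $U_B\ne V$ when $|B|=k-1$.

Now put $U=U_{\{1,\dots,k\}}+H_{\bar\rho}$, so that $\dim U-\bar\rho\le u_k$. For each source $i$, choose $B\subset\{1,\dots,k\}$ with $|B|=k-1$ and $i\notin B$. Almost surely $h_i\notin U_B$, and $U\supseteq U_B+\mathbb Ch_i$ by Lemma 3b). Therefore $\dim(T_i\cap U)\ge a_{k-1}+1$. By (4) and (13),

$$\bar\rho\,a_{k-1}\le Nu_k<\bar\rho\,a_k.$$

So $a_k$ increases by at least $1/2$ at each step. Since $a_m\ge1/2$ and $K-m\ge2\varepsilon N-1$, we obtain $a_K\ge\varepsilon N=\ell/\varepsilon$.

On the other hand, for $k=K$ every source satisfies $\dim(T_i\cap U)\ge a_K$. By (4) and (13),

$$\bar\rho(a_K-1)\le Nu_K<\bar\rho\,a_K/(1+\varepsilon),$$

so $a_K<(1+\varepsilon)/\varepsilon$. This is a contradiction, because $\ell\ge\ln4>1+\varepsilon$. ■

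**Proof of Theorem 3:** We need the following lemma.

*Lemma 6:* If $\sigma\ge1/\kappa$ and $m\le n-2d-d/\sigma$, then $H_m$ almost surely has load at most $\sigma$.

*Proof:* We use induction on $m$. The case $m=0$ is the definition of $\kappa$. Suppose that $H=H_{m-1}$ has load at most $\sigma$. For complex $U\supseteq H$, put

$$g(U)=\delta(U)-\sigma(\dim U-\dim H)\le0.$$

Call $U$ *tight* if $g(U)>-\sigma$. If $h_m$ lies in no tight subspace, then $H_m$ has load at most $\sigma$. It is therefore enough to show that the tight subspaces do not span $V$.

Suppose that they do. Build a strictly increasing chain $H=U_0\subset\dots\subset U_t=V$ by adding one tight subspace at a time. By (10) and $g\le0$, we have $g(U_j)>g(U_{j-1})-\sigma$.

Let $e_j$ and $w_j$ be the increments of $\delta$ and $\dim$ along the chain. Then $e_j>\sigma(w_j-1)\ge0$. Hence $e_j\ge1/2$, and

$$w_j<e_j/\sigma+1\le e_j(1/\sigma+2).$$

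Summing gives $n-m+1<d/\sigma+2d$, contrary to the assumption. ■

The necessary condition in Theorem 3 is (6), together with (4) for $U=V$.

For sufficiency, let $m_0=\min\{\kappa N,\,N(n-2d)/(N+d)\}$ and $\sigma=N/m_0$. Then $\sigma\ge1/\kappa$ and $m_0\le n-2d-d/\sigma$. Lemmas 6 and 2, with $\sigma_i=\min(\sigma,1)$, give regularity with $N-1$ snapshots. Since $\dim\mathbb CT_i\le2d\le n-\rho$, Lemma 5a) gives identifiability. ■

**Proof of Theorem 4:** Call a family of vectors in $\mathcal A^N$ *clean* if no linear combination of them with at least two nonzero coefficients lies in $\mathcal A^N$. A clean family is independent: otherwise, add a generic multiple of a dependence relation to one of its members.

*Lemma 7:* For $p\le(1-\gamma/2)N$, a family of $p$ independent uniform vectors in $\mathcal A^N$ is clean except with probability at most $C_1e^{-c_1N}$. Here $C_1,c_1>0$ depend only on $\mathcal A$ and $\gamma$.

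*Proof:* Let $Q=|\mathcal A|$. Two given vectors are parallel with probability at most $Q^{1-N}$. If no two are parallel and the family is not clean, then some offending combination involves only linearly independent vectors. Indeed, a minimal dependent subfamily has at least three members, and it expresses one of them through the others.

Let $q_k$ be the supremum of $\Pr(\sum_{i\le k}\alpha_iz_i\in\mathcal A)$ over nonzero $\alpha_i$, where the $z_i$ are independent and uniform on $\mathcal A$. A combination of $k$ independent vectors is determined by its values on $k$ coordinates with an invertible minor. Conditioning on those coordinates bounds the probability of an offending combination by

$$\sum_{k=2}^p\binom pk\binom NkQ^kq_k^{\,N-k}. \tag{14}$$

The set $\alpha_1\mathcal A+\alpha_2\mathcal A$ has at least $2Q-1>Q$ elements, so $q_k\le1-Q^{-2}$.

Also $q_k\le Q/\sqrt k$. To see this, generate each $z_i$ by choosing a uniform pair of distinct symbols and then tossing a fair coin. Condition on the pairs and project to a generic real line. Erdős's inequality [20] says that a sum of $k$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le1/\sqrt k$.

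Choose $k_0$ with $(Q/\sqrt{k_0})^{\gamma/2}\le1/(8Q)$. Each term of (14) with $k\ge k_0$ is at most $2^{-N}$. The remaining terms sum to at most a polynomial in $N$ times $(1-Q^{-2})^{\gamma N/2}$. ■

To prove Theorem 4, put $\sigma_i=1/\kappa_i\in[1/n,1]$, so that $\rho\le nN$. By Lemma 3a), the $T_i$ satisfy the hypothesis of Lemma 1. Let $A$ be the random set of that lemma.

By (9) and Lemma 7, the joint probability over $\mathbf S$ and $A$ that $(s_i)_{i\in A}$ is not clean is exponentially small in $N$. Take $C$ large. Markov's inequality and a union bound then show that, with probability at least $1-e^{-cN}$, no two $s_i$ are parallel and

$$\Pr\nolimits_A\big((s_i)_{i\in A}\text{ is not clean}\big)\le1/(4n\rho).$$

Fix such an $\mathbf S$, and let $s'\in\mathcal A^N$. Apply Lemma 1 to the sources with $s_i$ not parallel to $s'$, together with one extra source that has symbol vector $s'$, subspace $V$, and $\sigma=1$. Whenever $(s_i)_{i\in A}$ is clean, the selected symbol vectors are independent. The expected nullity is therefore at most $1/4$, so the generic nullity is zero.

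Since $\mathcal A^N$ is finite, the following hold for almost all channels:

- The sum $\mathcal W=\sum_is_i\otimes T_i$ is direct (take $s'=s_1$).
- For every $s'\in\mathcal A^N$, the space $\mathcal W\cap(s'\otimes V)$ equals $s_i\otimes T_i$ if $s'$ is parallel to some $s_i$, and is zero otherwise.

For each of the finitely many competing symbol matrices $\mathbf S'$, apply Lemma 4 to the maps (1) with $\mathbf S$ and $\mathbf S'$ fixed. For almost all channels, every competitor satisfies $\sum_js'_j\otimes T'_j=\mathcal W$.

Each of these $\rho$ summands lies in a single block $s_i\otimes T_i$, and together they fill all $\rho$ blocks. So summands and blocks are in bijection. Since $h'_j\in T'_j$ and the sum is direct, the terms agree up to order. ■

**Proof of Corollary 1:** A single ray $x=\beta\,\mathbf g(\tau)\otimes\mathbf a(\theta)$ with $\beta\neq0$ has tangent space

$$E=\mathbb Cx+\mathbb R\,\partial_\theta x+\mathbb R\,\partial_\tau x.$$

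We claim that if $2R+m+1\le n$, then the tangent spaces of $R$ generic rays and the lines of $m$ further generic rays have a sum of dimension $2R+m$.

First take $\mathbf a(\theta)=(\theta^q)_{q<M}$ and $\mathbf g(\tau)=(\tau^p)_{p<P}$. Give $\lceil R/2\rceil$ of the $R$ rays the gain $1$, and give the others the gain $\sqrt{-1}$. The real spanning vectors then split between $\mathbb R^n$ and $\sqrt{-1}\,\mathbb R^n$. Each part consists of $R+m$ point vectors, together with both derivatives at no more than $\lceil R/2\rceil$ of the points. This makes at most $n$ vectors. By Theorem 1, the points that carry derivatives give independent vectors. Each remaining generic point raises the rank by one, because the point vectors span $\mathbb R^n$.

For general $\mathbf a$, choose $\theta_0$ where the Wronskian of its components is nonzero. In a suitable complex basis, $a_q(\theta_0+t)=t^q+O(t^M)$. As $z\to0$, the functions $z^{-q}a_q(\theta_0+zt)$ converge, with their derivatives, to $t^q$ on bounded sets. Treat $\mathbf g$ in the same way. These changes of basis and parameter preserve the claim, and full rank is an open condition. This proves the claim.

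Let $H$ be spanned by $m$ generic rays, let $R=\lfloor(n-m-1)/2\rfloor$, and fix $U\supseteq H$. Let $\phi(j)$ be the generic value of $\dim(U\cap(E_1+\dots+E_j))$. Independence of the $E_j$ gives $\phi(j+1)+\phi(j-1)\ge2\phi(j)$ for $1\le j<R$. Also $\phi(0)=0$, and $\phi(R)\le\dim U-m$ because $E_1+\dots+E_R$ meets $H$ only in zero. By convexity,

$$\phi(r_i)\le\frac{r_i}{R}(\dim U-m)\quad(r_i\le R).$$

Thus $H$ has load at most $2r_i/(n-m-2)$ for source $i$ whenever $2r_i\le n-m-2$. Taking $m=0$, and using $\kappa_i\ge1$ for larger $r_i$, gives $1/\kappa_i\le2r_i/(n-2)$. This proves b).

For a), apply Lemma 2 with $v_i$ equal to the first ray of source $i$, and with

$$m_0=\frac{\rho}{1-4\varepsilon},\qquad\sigma_i=\frac{2r_i}{n-2-m_0}.$$

The bound on $\max_ir_i$ gives $\sigma_i\le1$, and (8) gives (7). So (3), with $v_i$ in place of $h_i$, is injective at some point where the $v_i$ are independent and $\dim T_i=2r_i$.

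Now multiply all gains other than those of the first rays by a small $t>0$. This leaves every $T_i$ unchanged, and $h_i\to v_i$ as $t\to0$. The system is therefore regular with $N-1$ snapshots. Since $\dim\mathbb CT_i\le3r_i\le n-\rho$, Lemma 5a) gives identifiability.

Finally, if $2r_i<n$, the claim gives $d_i=2r_i$. The converse in a) is then (4) with $U=V$. ■
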